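# MinMax Attacks can Converge without Smoothness: Sharp Stability Thresholds for the Mutual Information Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The MinMax attack of Hsu et al. (2022) searches for adversarial examples using a mutual information estimator that is refitted in every round. Its convergence theorem gives an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ rounds, provided that the objective is smooth and each refit moves the estimate by $O(\varepsilon^2)$. However, neither ReLU networks nor the hinge in the attack objective are smooth. In this paper, we remove smoothness and determine how stable the estimator must be. For Lipschitz objectives, with gradients aggregated over radius $\varepsilon$ in the sense of Goldstein, $O(\varepsilon^{-2})$ rounds and $O(\varepsilon^{-4})$ gradients suffice under the original stability condition, which is optimal. With one gradient per round, the threshold for retaining this gradient complexity in dimension $d$ falls to $\varepsilon^4/\sqrt d$. We attain it and prove a lower bound for all randomized algorithms that matches it up to $\sqrt{\log(1/\varepsilon)}$. A dimension-free guarantee with nonzero drift is possible if and only if the attacker has $\Omega(\varepsilon^{-2})$ oracle calls per round.

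## 1 Introduction

Hsu et al. (2022) generate supervised and unsupervised adversarial examples by solving a min-max problem that couples an attack criterion with a mutual information neural estimator, or MINE (Belghazi et al. 2018). The estimator is trained while the attack runs, so the objective drifts. Their Theorem 1 allows a drift of $\eta\sim T^{-1/2}$ per round and bounds the squared stationarity residual by $O(T^{-1/2})$.

That theorem requires both the estimator and the hinged criterion $f^+=\max\{f,0\}$ to have Lipschitz gradients. This generally fails for ReLU networks. It also fails for smooth networks whenever $f=0$ and $\nabla f\ne0$ at an interior feasible point. Recent nonsmooth methods avoid such assumptions, but they certify stationarity by averaging many gradients of one fixed function. Gradients of outdated estimators need not certify anything about the current one.

We quantify this obstruction. Table 1 summarizes our contributions, which are as follows.

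- We weaken smoothness to Lipschitz continuity, keep the stability assumption, and reduce the number of rounds from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2})$. On smooth problems, the same algorithm uses one gradient per round and controls the original residual (Theorem 1).
- For any smaller budget of gradients per round, we give a drift level up to which the optimal oracle complexity of the drift-free problem is retained (Theorem 2).
- We prove that both drift levels are optimal, the second up to the square root of a logarithm. The threshold jumps by a factor of about $\sqrt d$ when the budget reaches order $\varepsilon^{-2}$ (Theorem 3).

| Result | Objective | Gradients per round | Drift $\eta$ | Rounds |
|---|---|---|---|---|
| Hsu et al. | smooth | $1$ | $\varepsilon^2$ | $O(\varepsilon^{-4})$ |
| Theorem 1(ii) | smooth | $1$ | $\varepsilon^2$ | $O(\varepsilon^{-2})$ |
| Theorem 1(i) | Lipschitz | $O(\varepsilon^{-2})$ | $\varepsilon^2/8$ | $O(\varepsilon^{-2})$ |
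| Theorem 3(a) | Lipschitz | any | $12\varepsilon^2$ | $\infty$ |
| Theorem 2 | Lipschitz | $q$ | $q\varepsilon^4/\sqrt d$ | $O(\varepsilon^{-4}/q)$ |
| Theorem 3(b) | Lipschitz | $q$ | $q\varepsilon^4\sqrt{\log(1/\varepsilon)/d}$ | $\Omega(\varepsilon^{-6}/q)$ |
| Theorem 3(c) | Lipschitz | $q$ | any fixed $\eta>0$ | exponential in $d$ |

*Table 1: Rounds needed to reach residual $\varepsilon$. Problem constants are fixed and mostly suppressed. The Lipschitz rows use Goldstein radius $\varepsilon$, and $q$ is at most a small constant times $\varepsilon^{-2}$. The last two rows concern large $d$.*

## 2 Related Work and Background

### 2.1 Min-Max and Time-Varying Optimization

For fixed smooth nonconvex-concave problems, game stationarity has optimal deterministic complexity $\Theta(\varepsilon^{-5/2})$ (Pan, Zheng, and Li 2026). The attack problem is easier, because its largest multiplier is always a best response. For smooth time-varying minimization, stationarity bounds are known under function variation (Guan, Zhou, and Liang 2024) and gradient variation (Hallak 2026). The rate in Theorem 1(ii) is of this standard kind, and we include it for comparison with Hsu et al.

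For time-varying Lipschitz losses, Y. Zhang et al. (2020) bound the gradients of smoothed losses using zeroth-order feedback. We know of no earlier sharp drift threshold for first-order nonsmooth nonconvex optimization.

### 2.2 Goldstein Stationarity

For a Lipschitz function $\Phi$ with Clarke subdifferential $\partial\Phi$, the Goldstein (1977) subdifferential is the compact convex set
$$\partial_\rho\Phi(\delta)=\operatorname{conv}\bigcup_{\|y-\delta\|\le\rho}\partial\Phi(y).$$
For a fixed function, a point where this set has an element of norm at most $\varepsilon$ can be found with $\tilde O(\rho^{-1}\varepsilon^{-3})$ calls (J. Zhang et al. 2020; Davis et al. 2022). The online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona (2023) needs $O(\rho^{-1}\varepsilon^{-3})$ calls. Kornowski (2026) proves a matching exact-oracle lower bound for zero-respecting algorithms, in a range that includes $\rho\asymp\varepsilon$.

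Liu et al. (2024) introduced the projected Goldstein residual used below. Buzaglo and Kornowski (2026) and Li, Tsuchiya, and Yamanishi (2026) extended the conversion to constraints. These are the closest upper bounds, and our inner loop is this constrained conversion. Theorem 1(i) is a short adaptation of it. The main new content is the threshold in Theorems 2 and 3.

Our lower bounds use randomly rotated zero-chains (Woodworth and Srebro 2016; Carmon et al. 2020) and a radial term (Kornowski and Shamir 2022). Hiding a direction in a slab of width about $d^{-1/2}$ is an idea from optimization with erroneous oracles (Singer and Vondrák 2015; Risteski and Li 2016).

## 3 Methodology

### 3.1 Attack Formulation

Fix a data sample $x$ and a compact convex set $\Delta\subset\mathbb R^d$ of perturbations. Write $f(\delta)=f_x(x+\delta)$ for the attack criterion and $I_t(\delta)=I_{\Theta_t}(x,x+\delta)$ for the estimator in round $t$, with its sign reversed for unsupervised attacks. The problem is
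$$\min_{\delta\in\Delta}\ \max_{c\in\mathcal C}\ F_t(\delta,c):=c f^+(\delta)-I_t(\delta),\qquad \mathcal C=[0,\bar c].$$
Put $\Phi_t=F_t(\cdot,\bar c)$. Starting from a given $\delta_1$, each round has three steps.

1. The attacker announces $(\delta_t,c_t)$.
2. The estimator $I_t$ is fitted. It may depend on the whole history, but not on the attacker's future random draws.
3. The attacker makes at most $q$ calls. A call returns the value and a Clarke subgradient of $\Phi_t$ at a chosen point of $\mathbb R^d$.

### 3.2 Attack Algorithm

Let $G$ be a Lipschitz constant of every $\Phi_t$. Throughout, $0<\rho\le\varepsilon\le G$, and
$$k=G^2/\varepsilon^2,\qquad r=\rho/2,$$
$$V_\delta=\{v:\delta+v\in\Delta,\ \|v\|\le r\},\qquad \Gamma(\delta,g)=\max_{v\in V_\delta}\langle -g,v\rangle .$$
We write $P$ for Euclidean projection. Since $f^+\ge0$, we always announce $c_t=\bar c$. The algorithm works in windows of $p$ rounds and has two modes.

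**Full mode** uses $p=1$, $K=\lceil64k\rceil$ and $\sigma=r\varepsilon/(8G)$.

**Budget mode** uses $p=\lceil64k/q\rceil$, $K=pq$ and $\sigma=r$. The larger sampling radius $\sigma$ keeps old gradients informative about later estimators.

**Algorithm 1: Windowed MinMax Attack.** For $t=1,p+1,2p+1,\dots$:

1. Announce $(\delta_t,\bar c)$ in each of the rounds $t,\dots,t+p-1$.
2. In full mode only, obtain $g\in\partial\Phi_t(\delta_t)$ and a maximizer $v$ in $\Gamma(\delta_t,g)$. If $\Phi_t(\delta_t+v)\le\Phi_t(\delta_t)-\Gamma(\delta_t,g)+r\varepsilon/2$, set $\delta_{t+1}=\delta_t+v$ and end the window.
3. Set $y_0=\delta_t$ and $v_1=0$. For $i=1,\dots,K$, in round $s(i)=t+\lfloor(i-1)p/K\rfloor$, draw $\theta_i$ uniformly from $[0,1]$ and $U_i$ uniformly from the unit ball, independently. Set
$$x_i=y_{i-1}+\theta_iv_i/K,\qquad g_i=\nabla\Phi_{s(i)}(x_i+\sigma U_i),$$
$$y_i=y_{i-1}+v_i/K,\qquad v_{i+1}=P_{V_{\delta_t}}\Big[v_i-\frac{r}{G\sqrt K}\,g_i\Big].$$
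4. Set $\delta_{t+p}=y_K$.

The oracle is assumed to return the gradient where it exists, which is almost surely the case in step 3. The point $y_K$ lies in $\Delta$ by convexity.

### 3.3 Convergence Proof of the Attack

We use the following assumptions.

- **A.1:** The functions $f$ and $I_t$ are Lipschitz on $\mathbb R^d$ with constants $l_f$ and $l_I$, where $\bar c\,l_f+l_I\le G$. Also $\Phi_1(\delta_1)-\Phi_t(\delta)\le B$ for all $t$ and all $\delta\in\Delta$.
- **A.2:** $|I_{t+1}(\delta_{t+1})-I_t(\delta_{t+1})|\le\eta$ for all $t$.
- **A.2′:** $\|I_{t+1}-I_t\|_\infty\le\eta$ for all $t$.

A.2 is the stability assumption of Hsu et al., and A.2′ is its uniform version. A gap bound such as $B$ is implicit in the telescoping step of their proof.

We measure stationarity with respect to the current estimator:
$$\mathcal R_t^\rho(\delta,c)=\min_{g\in\partial_\rho F_t(\cdot,c)(\delta)}\Big\|\big[\,\delta-P_\Delta[\delta-g],\ \ c-P_{\mathcal C}[c+f^+(\delta)]\,\big]\Big\|.$$
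For smooth objectives, $\mathcal R_t^0$ is exactly the residual $\|\mathcal L\|$ of Hsu et al. Let
$$T(\varepsilon)=\min\{t:\mathcal R_t^\rho(\delta_t,c_t)\le\varepsilon\}.$$

**Theorem 1.** *Assume A.1 and A.2 with $\eta\le\rho\varepsilon/8$, and run Algorithm 1 in full mode.*

*(i) Each round uses at most $\lceil64k\rceil+2$ calls, and*
$$\mathbb E\,T(\varepsilon)\le1+\frac{8B}{\rho\varepsilon}.$$

*(ii) Suppose every $\Phi_t$ has an $L$-Lipschitz gradient on $\Delta$ and $\rho\le2\varepsilon/L$. Then each round uses one gradient and two values, and the same bound holds deterministically for the first $t$ with $\mathcal R_t^0(\delta_t,c_t)\le\varepsilon$. This part uses only the gap bound from A.1.*

**Theorem 2.** *Assume A.1 and A.2′. Let $1\le q\le64k$ and $p=\lceil64k/q\rceil$, and suppose*
$$\eta\le\frac{\rho\varepsilon}{8p\sqrt d}\ \asymp\ \frac{q\rho\varepsilon^3}{G^2\sqrt d}.$$
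*Then budget mode uses $q$ calls per round, and*
$$\mathbb E\,T(\varepsilon)\le1+\frac{8p\,(B+G\rho)}{\rho\varepsilon}.$$

*Proof.* Both theorems are proved in SuppMat S.1.

With $\rho\asymp\varepsilon$, Theorem 1 replaces the squared-residual rate $T^{-1/2}$ by $T^{-1}$. For a given accuracy, it tolerates the same order of drift as Hsu et al. In part (i), neither the round bound nor the drift condition involves $d$ or $G$. For $B\ge G\rho$, Theorem 2 uses $O(BG^2\rho^{-1}\varepsilon^{-3})$ calls in total, as if the estimator never changed.

## 4 Worst-Case Performance Evaluation

### 4.1 Both Stability Conditions are Sharp

The lower bounds hold even under the stronger assumption A.2′.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $k\ge9$, let $M\ge1$ be an integer, and put $B=15000M\rho\varepsilon$. Suppose $\delta_1=0$ and $\Delta$ contains the ball of radius $1000\varepsilon\sqrt M$ about $0$. In each case below, every randomized algorithm with $q$ calls per round has an instance satisfying A.1 and A.2′ on which the stated conclusion holds.*

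*(a) If $\eta=12\rho\varepsilon$, then $T(\varepsilon)=\infty$, whatever the value of $q$.*

*(b) If $q,M\le10^{-5}k$, $\ d\ge Ck^7\log k$ and*
$$\eta=C\,\frac{q\rho\varepsilon^3}{G^2}\sqrt{\frac{\log k}{d}},$$
*then $T(\varepsilon)>Mk^2/(Cq)$ with probability at least $1/2$.*

*(c) If $q\le10^{-5}k$ and $0<\eta\le\rho\varepsilon$, then with probability at least $1/2$,*
$$T(\varepsilon)\ge\frac1{48q^2}\exp\Big(\frac{d\,\eta^2}{Cq^3\rho^2\varepsilon^2}\Big).$$

*In (b) and (c), the estimators are fixed before the algorithm starts.*

*Proof.* See SuppMat S.2–S.4.

In this notation, Theorem 2 gives $O((M+\sqrt k)k/q)$ rounds. By (b), multiplying its drift allowance by $O(\sqrt{\log k})$ makes every algorithm slower by a factor $\Omega(k)$ when $M\ge\sqrt k$. For example, take $\Delta=[-\frac12,\frac12]^d$, $G=1$, $B=10^{-3}$, $\rho=\varepsilon$ and $q=1$. The complexity then rises from $O(\varepsilon^{-4})$ to $\Omega(\varepsilon^{-6})$. Part (c) shows that the $O(k)$ calls per round in Theorem 1 are necessary for any dimension-free guarantee with $\eta>0$.

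### 4.2 Small Drift Hides Progress

The hard estimator increases along a hidden direction, except in a thin slab that contains the attacker's queries with high probability. Inside the slab, a chain of decoy directions keeps every point nonstationary. A fixed estimator can sustain this for only $O(k)$ calls, because the gradients of many orthogonal decoys average to nearly zero.

Drift removes that limit. After every $\Theta(k)$ calls, all exhausted parts of the chain acquire a new common slope of size $\varepsilon$. This slope is already present outside a slab of width about $\rho/\sqrt d$, so completing it changes values by only about $\rho\varepsilon/\sqrt d$. Spreading that change over $k/q$ rounds gives the threshold.

### 4.3 Limitations

The hard estimators are general Lipschitz functions in high dimension, and we do not claim that MINE training produces them. The factor $\sqrt{\log k}$ remains open, as does the exact complexity for drifts between those in (b) and those that make (c) superpolynomial. As in Hsu et al., stationarity alone does not imply a successful attack.

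## 5 Conclusion

The MinMax attack problem can be solved to stationarity without smoothness and with quadratically fewer refits than previously guaranteed. The stability required depends on the number of gradients taken between refits. With order $G^2/\varepsilon^2$ gradients, the threshold is $\Theta(\rho\varepsilon)$. With a smaller budget $q$, the threshold for keeping the drift-free complexity is $\tilde\Theta(q\rho\varepsilon^3/(G^2\sqrt d))$.

## Supplementary Material

### S.1 Proof of Theorems 1 and 2

First, we relate the residual to $\Gamma$. At $c=\bar c$, the second component of the residual vanishes. For any $g$, the vector $v=P_\Delta[\delta-g]-\delta$ satisfies $\langle-g,v\rangle\ge\|v\|^2$. If $\|v\|>\varepsilon\ge r$, then $rv/\|v\|\in V_\delta$. Hence
$$\|\delta-P_\Delta[\delta-g]\|>\varepsilon\quad\Longrightarrow\quad\Gamma(\delta,g)>r\varepsilon.\tag{1}$$
Also, $\Gamma(\delta,\cdot)$ is $r$-Lipschitz.

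Second, we recall ball smoothing (Flaxman, Kalai, and McMahan 2005; Lin, Zheng, and Jordan 2022). Let $U$ and $S$ be uniform on the unit ball and the unit sphere. For Lipschitz $h$, the function $\hat h(y)=\mathbb E\,h(y+\sigma U)$ is $C^1$, with
$$\nabla\hat h(y)=\mathbb E\,\nabla h(y+\sigma U)=\frac d\sigma\,\mathbb E[h(y+\sigma S)S].$$
Since $\mathbb E|\langle S,u\rangle|\le d^{-1/2}$ for unit $u$,
$$\|\nabla\hat h(y)\|\le\sqrt d\,\|h\|_\infty/\sigma.\tag{2}$$

Third, we bound the change over one window.

**Lemma 1.** *Condition on the history up to the start of step 3 in the window beginning at $t$, including $I_t$. Suppose $\mathcal R_t^\rho(\delta_t,\bar c)>\varepsilon$, and assume A.2′ if $p>1$. Then*
$$\mathbb E\big[\hat\Phi_{t+p-1}(y_K)-\hat\Phi_t(\delta_t)\big]\le-\tfrac34r\varepsilon+(p-1)\eta\big(1+r\sqrt d/\sigma\big).$$

*Proof.* The function $\Phi_{s(i)}$ and the vectors $y_{i-1},v_i$ are determined before $(\theta_i,U_i)$ is drawn. Averaging over that draw and integrating along the segment gives
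$$\mathbb E_{\theta_i,U_i}\langle g_i,v_i\rangle/K=\hat\Phi_{s(i)}(y_i)-\hat\Phi_{s(i)}(y_{i-1}).$$
The window contains $p-1$ refits, so
$$\mathbb E\big[\hat\Phi_{t+p-1}(y_K)-\hat\Phi_t(\delta_t)\big]\le\frac1K\,\mathbb E\sum_i\langle g_i,v_i\rangle+(p-1)\eta.\tag{3}$$

Let $\gamma=r/(G\sqrt K)$. For $v\in V_{\delta_t}$, nonexpansiveness of the projection gives
$$2\gamma\langle g_i,v_i-v\rangle\le\|v_i-v\|^2-\|v_{i+1}-v\|^2+\gamma^2G^2.$$
Sum over $i$ and optimize over $v$. With $\bar g=K^{-1}\sum_ig_i$, this yields
$$\frac1K\sum_i\langle g_i,v_i\rangle\le-\Gamma(\delta_t,\bar g)+\frac{rG}{\sqrt K}.\tag{4}$$

Put $\tilde g=K^{-1}\sum_i\nabla\hat\Phi_t(x_i)$. Since $\|x_i-\delta_t\|+\sigma\le\rho$, we have $\tilde g\in\partial_\rho\Phi_t(\delta_t)$. Thus $\Gamma(\delta_t,\tilde g)>r\varepsilon$ by (1). The vectors $g_i-\nabla\hat\Phi_{s(i)}(x_i)$ are martingale differences with second moments at most $G^2$. Applying (2) to $\Phi_{s(i)}-\Phi_t$, we get
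$$\mathbb E\|\bar g-\tilde g\|\le G/\sqrt K+(p-1)\eta\sqrt d/\sigma.$$
Combine this with (3), (4), the Lipschitz property of $\Gamma$, and $2G/\sqrt K\le\varepsilon/4$. ∎

Finally, we use a stopping argument. Suppose an adapted process has $X_0=0$ and $X_j\ge-B'$, and its conditional expected increments are at most $-h$ before a stopping time $j_*$. Then $h\,\mathbb E\min\{j_*,j\}\le B'$ for every $j$, so $\mathbb Ej_*\le B'/h$.

*Theorem 1(i).* Suppose round $t$ is not stationary. If step 2 accepts, (1) shows that $\Phi_t$ decreases by at least $r\varepsilon/2$. Otherwise, Lemma 1 and $|\hat\Phi_t-\Phi_t|\le G\sigma=r\varepsilon/8$ give the same decrease in expectation. By A.2, the refit adds at most $\eta\le r\varepsilon/4$. Apply the stopping argument to $X_j=\Phi_{j+1}(\delta_{j+1})-\Phi_1(\delta_1)$ with $B'=B$ and $h=\rho\varepsilon/8$.

*Theorem 1(ii).* Smoothness gives $\Phi_t(\delta_t+v)\le\Phi_t(\delta_t)-\Gamma(\delta_t,g)+Lr^2/2$. Since $Lr\le\varepsilon$, step 2 always accepts. Apply (1) to $g=\nabla\Phi_t(\delta_t)$ and argue as in (i).

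*Theorem 2.* Use Lemma 1 with $\sigma=r$ and include the refit after the window. A window that starts at a nonstationary point changes $\hat\Phi_t(\delta_t)$ in expectation by at most
$$-\tfrac38\rho\varepsilon+2p\eta\sqrt d\le-\rho\varepsilon/8.$$
Apply the stopping argument to $X_j=\hat\Phi_{jp+1}(\delta_{jp+1})-\hat\Phi_1(\delta_1)\ge-B-G\rho$, and use $T(\varepsilon)\le1+pj_*$. ∎

### S.2 A Drifting Disguise of a Linear Function

Define the clip and dead-zone maps
$$\mathrm{cl}_a(s)=\max\{-a,\min\{a,s\}\},\qquad\mathrm{dz}_a(s)=s-\mathrm{cl}_a(s).$$
Fix integers $1\le J\le m$ and a width $b>0$. Put
$$\kappa=m^{-1/2},\qquad n=(J+4)m,\qquad A=5(n+1)b.$$
For $j\in\{1,\dots,J+1\}$, let
$$\phi_{j,i}(s)=\begin{cases}0,&m\nmid i,\\ s,&m\mid i,\ i\le jm,\\ \mathrm{dz}_b(s),&m\mid i,\ i>jm.\end{cases}$$
For $(w,z)\in\mathbb R\times\mathbb R^n$, set $z_0=z_{n+1}=0$ and $H_0=0$, and define
$$H_i=z_i+\mathrm{cl}_{4ib}\big(H_{i-1}+\kappa\phi_{j,i}(z_i)-z_i\big),\qquad1\le i\le n+1,$$
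$$\beta_j(z)=\min\Big\{b,\ \big(2b-\max_{i>(j+2)m}|z_i|\big)^+\Big\},$$
$$\psi_j(w,z)=H_{n+1}+\kappa\,\mathrm{dz}_{\beta_j(z)}(w).$$
For real $\tau\in[1,J+1]$, define $\psi_\tau$ by linear interpolation between consecutive integers.

**Lemma 2.** *The following hold, with statements about derivatives understood almost everywhere.*

1. *$\psi_\tau$ is $4$-Lipschitz, $\psi_\tau(0,0)=0$, and $|\psi_\tau-\kappa w|\le A$. Moreover $\partial_w\psi_\tau\in[0,\kappa]$, with value $\kappa$ when $|w|>b$.*
2. *$\|\psi_\tau-\psi_{\tau'}\|_\infty\le2\kappa b|\tau-\tau'|$.*
3. *If $\partial_{z_i}\psi_\tau\ne0$, then $|z_{i'}|\le2A$ for all $i'\ge i$.*
4. *There is $u\in\mathbb R^n$, depending only on $\tau$, with $\|(1,u)\|\le3$ and $\langle\nabla\psi_\tau,(1,u)\rangle\ge\kappa$.*
5. *Let $j\le J$, $\tau\in[j,j+1]$ and $(j+1)m\le h<(j+2)m$. On the set where $|w|<b$ and $|z_i|<b$ for all $i>h$, the function $\psi_\tau$ depends only on $z_1,\dots,z_{h+1}$.*

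*Proof.* Consider first an integer index $j$. All quantities are piecewise affine. Hence, near almost every point, each clip is either strictly saturated or acts as the identity. Let $l$ be the last strictly saturated index of the recursion, with $l=0$ if there is none. Near the point,
$$H_{n+1}=z_l+\text{const}+\kappa\sum_{i>l}\phi_{j,i}(z_i).\tag{5}$$
At every point, $|H_i-z_i|\le4ib$, and $\phi_{j,i}(z_i)=\lambda_iz_i$ for some $\lambda_i\in[0,1]$.

*Part 1.* By (5), $\|\nabla H_{n+1}\|^2\le1+\kappa^2(J+4)\le6$. The dead-zone term is $\sqrt2$-Lipschitz, and $\sqrt6+\sqrt2<4$. The other claims follow from $|H_{n+1}|\le4(n+1)b$ and $0\le\beta_j\le b$. Interpolation preserves all of them.

*Part 2.* Passing from $j$ to $j+1$ changes one function $\phi_{j,i}$ and the width $\beta_j$, each by at most $b$. Each step of the recursion is $1$-Lipschitz in $H_{i-1}$.

*Part 3.* For $i>l$,
$$H_{i-1}=H_i-\kappa\lambda_iz_i=(1-\kappa\lambda_i)H_i+\kappa\lambda_i(H_i-z_i).$$
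Backward induction gives $|H_i|\le A$, and hence $|z_i|\le2A$, for all $i\ge l$. By (5), $H_{n+1}$ depends locally only on these coordinates. The width $\beta_j$ involves only indices above $(j+2)m$. It is locally constant unless all those coordinates are at most $2b$ in modulus. The property passes to interpolants.

*Part 4.* Let $\tau\in[j,j+1]$ with $j\le J$. Set $u_{jm}=1$, set $u_i=\kappa$ for $jm<i\le(j+3)m+1$, and let the other entries be zero. Then $\|(1,u)\|^2\le6$. It suffices to treat $\psi_{j'}$ for $j'\in\{j,j+1\}$.

Both summands of $\psi_{j'}$ have nonnegative derivative along $(1,u)$. For $H_{n+1}$, this follows from (5). For the dead-zone term, it follows because $\beta_{j'}$ changes at rate at most $\|u\|_\infty\le1$. It remains to find a contribution of at least $\kappa$.

- If $l<jm$, the term $\kappa z_{jm}$ in (5) contributes $\kappa$.
- If $jm\le l\le(j+3)m+1$, the term $z_l$ contributes at least $\kappa$.
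- If $l\ge(j+3)m+2$, saturation gives $4lb<4(l-1)b+|z_{l-1}|+|z_l|$. One of these two coordinates therefore exceeds $2b$ in modulus. So $\beta_{j'}=0$ nearby, and the dead-zone term equals $\kappa w$.

*Part 5.* Take $j'\in\{j,j+1\}$. On the stated set, $\beta_{j'}=b$, so the dead-zone term vanishes. For $i\ge h+2$, we have $\phi_{j',i}(z_i)=0$ and
$$|H_{h+1}-z_i|<4(h+1)b+2b<4ib.$$
Induction gives $H_{n+1}=H_{h+1}$. ∎

### S.3 The Hard Objective

We now place $M\le m$ disguises in sequence. Let $b=4\nu$, where $\nu>0$ is small enough that
$$A\max\{M\sqrt m,\sqrt n\}\le10^{-3}.\tag{6}$$
Since $A=20(n+1)\nu\ge120\nu$, this implies $\nu M^{3/2}\le10^{-5}$.

Take orthonormal vectors $e_{a,i}\in\mathbb R^d$ for $1\le a\le M$ and $0\le i\le n$. For $y\in\mathbb R^d$, put
$$w_a=\langle e_{a,0},y\rangle,\qquad z^a=(\langle e_{a,i},y\rangle)_{i=1}^n,\qquad\omega_a=\mathrm{dz}_{\nu(1+\|y\|)}(w_a),$$
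$$o(y)=\sum_a\mathrm{cl}_5(\omega_a)e_{a,0},\qquad N(y)=\|y-o(y)\|.$$
With $\chi(s)=\min\{1,s^+\}$, define
$$\mu_1=1,\qquad\mu_a=\chi\big(\min_{i<a}\omega_i-1\big)\quad(2\le a\le M+1),\qquad\pi_a=\chi(3-N)(\mu_a-\mu_{a+1}).$$
The weights $\pi_a$ are nonnegative and sum to at most $1$. For $\tau_1,\dots,\tau_M\in[1,J+1]$, let
$$Q(y)=\kappa\sum_a\min\{\omega_a,4\}-\frac\kappa6(N-1)^++\sum_a\pi_a\big[\psi_{\tau_a}(w_a,z^a)-\kappa\omega_a\big].$$

**Basic estimates.** With the dead-zone width frozen, $y\mapsto y-o(y)$ acts coordinatewise with slopes $0$ or $1$. The varying width adds at most $\nu\sqrt M$ to its Lipschitz constant. Thus $\omega_a$, $y-o(y)$ and $N$ are $1.1$-Lipschitz, and each $\pi_a$ is $4$-Lipschitz.

On each coordinate where the frozen map has slope $0$, the entry of $y-o(y)$ has modulus $\nu(1+\|y\|)$. Since $\|o(y)\|\le5\sqrt M$, on $\{N\ge1\}$ we obtain
$$\nu(1+\|y\|)\le7\nu\sqrt M\,N,\qquad\Big\|\nabla N-\frac{y-o(y)}N\Big\|\le8\nu M\quad\text{a.e.}\tag{7}$$

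On $\{N\le3\}$, each bracket in $Q$ has modulus at most $A+9\kappa\nu\sqrt M\le2A$. Elsewhere the weights vanish. Hence, almost everywhere,
$$\nabla Q=\sum_a\alpha_ae_{a,0}+\sum_a\pi_a\sum_{i=1}^n(\partial_{z_i}\psi_{\tau_a})e_{a,i}-\frac\kappa6\nabla(N-1)^++\xi,\tag{8}$$
where
$$\alpha_a=\kappa\mathbf 1[\omega_a\ne0,\ \omega_a<4]+\pi_a\big(\partial_w\psi_{\tau_a}-\kappa\mathbf 1[\omega_a\ne0]\big).$$
The remainder $\xi$ collects the derivatives of the weights and of the width. It satisfies
$$\|\xi\|\le8MA+\kappa\nu(M+1)\le\kappa/100.$$
It follows that
$$Q\text{ is }7\text{-Lipschitz},\qquad Q(0)=0,\qquad Q\le5\kappa M,\qquad\|\nabla Q\|\le2\kappa\sqrt M\ \text{ a.e. on }\{N>3\}.\tag{9}$$

**Lemma 3.** *Suppose $\omega_M(y^0)=0$, and let $\mathcal U$ be the open ball of radius $1/50$ about $y^0$. There is a unit vector $\zeta$ with $\langle\nabla Q,\zeta\rangle\ge\kappa/10$ almost everywhere on $\mathcal U$. If $N(y^0)\ge4$, one may take $\zeta=(o(y^0)-y^0)/N(y^0)$.*

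*Proof.* Write $N_0=N(y^0)$, and let $a$ be the first index with $\omega_a(y^0)<3$. On $\mathcal U$, each of $\omega_i$, $N$ and $y-o(y)$ stays within $0.022$ of its value at $y^0$. In particular, if $\omega_a(y^0)<1/2$, then on $\mathcal U$ we have $\pi_a=\chi(3-N)$ and all other weights vanish.

*Case 1: $N_0<4$ and $\omega_a(y^0)\ge1/2$.* Take $\zeta=e_{a,0}$. On $\mathcal U$ we have $w_a>b$, so $\alpha_a=\kappa$. By (7), the derivative of $(N-1)^+$ along $\zeta$ has modulus at most $15\nu M$. Then (8) gives $\langle\nabla Q,\zeta\rangle\ge\kappa/2$.

*Case 2: $N_0\le3/2$ and $\omega_a(y^0)<1/2$.* On $\mathcal U$ we have $\pi_a=1$ and $\alpha_a=\partial_w\psi_{\tau_a}$. Let $\zeta$ be the normalization of $e_{a,0}+\sum_iu_ie_{a,i}$, with $u$ from Lemma 2(4). Then
$$\langle\nabla Q,\zeta\rangle\ge\kappa\Big(\frac13-\frac{1.1}6-\frac1{100}\Big)\ge\frac\kappa{10}.$$

*Case 3: either $N_0\ge4$, or $3/2<N_0<4$ and $\omega_a(y^0)<1/2$.* Let $s=y^0-o(y^0)$. If the second sum in (8) vanishes almost everywhere on $\mathcal U$, as it does when $N_0\ge4$, put $s'=s$.

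Otherwise, let $i_0$ be the least $i$ such that $\partial_{z_i}\psi_{\tau_a}\neq0$ on a subset of $\mathcal U$ of positive measure. By Lemma 2(3), some point of $\mathcal U$ has $|z^a_i|\le2A$ for all $i\ge i_0$. The components of $s$ along the corresponding vectors $e_{a,i}$ therefore have total norm at most $1/50+2A\sqrt n\le0.022$. Remove them from $s$ to obtain $s'$.

Take $\zeta=-s'/\|s'\|$. The second sum in (8) is orthogonal to $\zeta$ almost everywhere on $\mathcal U$.

For the first sum, every $\alpha_i$ lies in $[0,\kappa]$ on $\mathcal U$, and it vanishes if $\omega_i(y^0)>5$. If $\omega_i(y^0)\le5$, then
$$\langle s',e_{i,0}\rangle\le\nu(1+\|y^0\|)\le7\nu\sqrt M\,N_0.$$
So the first sum contributes at least $-7\kappa\nu M^{3/2}N_0/\|s'\|\ge-\kappa/1000$.

For the radial term, on $\mathcal U$ we have $N>1$ and $\|y-o(y)-s'\|\le0.044$, while $\|s'\|\ge1.47$. By (7), $\langle\nabla N,-\zeta\rangle\ge0.9$. Altogether,
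$$\langle\nabla Q,\zeta\rangle\ge(0.15-0.001-0.01)\kappa\ge\kappa/10.\qquad∎$$

The hard instances are
$$f\equiv-1,\qquad I(\delta)=\frac{3000\rho\varepsilon}\kappa\,Q\Big(\frac\delta{100\rho}\Big),\qquad\text{with } m\le k/210^2.\tag{10}$$
By (9), $I$ has Lipschitz constant at most $210\varepsilon\sqrt m\le G$. Also $I(0)=0$ and $I\le15000M\rho\varepsilon$. Any sequence of such estimators therefore satisfies A.1.

**Lemma 4.** *For (10), if $\delta\in\Delta$ and $\omega_M(\delta/(100\rho))=0$, then $\mathcal R^\rho(\delta,c)>\varepsilon$ for every $c$.*

*Proof.* Here $F=-I$. The Clarke subdifferential is the convex hull of limits of gradients taken outside any prescribed null set (Clarke 1983, Theorem 2.5.1). Lemma 3 at $y^0=\delta/(100\rho)$ therefore gives $\langle-g,\zeta\rangle\ge3\varepsilon$ for every $g\in\partial_\rho F(\delta)$. Let $v=P_\Delta[\delta-g]-\delta$.

Suppose first that $\|\delta\|\le998\varepsilon\sqrt M$. If $\|v\|\le\varepsilon$, the projection lies in the interior of $\Delta$. Then $v=-g$, contradicting $\|g\|\ge3\varepsilon$.

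Otherwise, the feasible point $100\rho\,o(y^0)$ is at distance $\ell=100\rho N(y^0)>498\varepsilon\sqrt M$ from $\delta$. Thus $N(y^0)>4$, and we may choose $\zeta$ so that this point is $\delta+\ell\zeta$. By (9), $\|g\|\le60\varepsilon\sqrt M\le\ell$. The projection inequality $\langle-g-v,\ell\zeta-v\rangle\le0$ gives
$$3\varepsilon\ell\le\|v\|(\ell+\|g\|)\le2\ell\|v\|.\qquad∎$$

### S.4 Proof of Theorem 3

In all parts $f\equiv-1$, and at points of nondifferentiability the oracle returns the Clarke subgradient of least norm. Its answers thus depend only on the function near the query.

**Part (a).** After $\delta_t$ is announced, choose a unit vector $\zeta_t$ with $\delta_t+3\varepsilon\zeta_t\in\Delta$. Such a vector exists because $\Delta$ is convex with diameter at least $6\varepsilon$. Set
$$I_t(\delta)=3\varepsilon\,\mathrm{cl}_{2\rho}\big(\langle\zeta_t,\delta-\delta_t\rangle\big).$$
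This function is $G$-Lipschitz and bounded in modulus by $6\rho\varepsilon$, so A.1 and A.2′ hold. The Goldstein subdifferential of $F_t$ at $\delta_t$ is $\{-3\varepsilon\zeta_t\}$. The residual is therefore $3\varepsilon$ in every round.

For the remaining parts we draw the instance at random, and averaging then gives a fixed instance for each algorithm. We may assume that exactly $q$ calls are made per round. We use the spherical cap bound (Ball 1997): if $e$ is uniform on the unit sphere of a $D$-dimensional subspace $E$, then
$$\Pr\big(|\langle e,y\rangle|>\nu\|P_Ey\|\big)\le2e^{-D\nu^2/2}.\tag{11}$$

**Part (b).** First, we choose the parameters. Let $m$ be the largest multiple of $q$ not exceeding $k/210^2$. Then $m\ge k/88200\ge M$. Set
$$J=m,\qquad\nu=2\sqrt{\log(48m^6)/d},\qquad T=Mm^2/q.$$
Since $n+1\le6m^2$, the hypothesis on $d$ implies both (6) and $M(n+1)\le d/2$ when $C$ is large. Draw the orthonormal family $(e_{a,i})$ uniformly. In round $t$, use (10) with
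$$\tau_a=1+\min\Big\{J,\ \big((t-1)q/m-(a-1)J\big)^+\Big\}.$$
Between consecutive rounds, at most one $\tau_a$ changes, and it changes by $q/m$. By Lemma 2(2), the drift is at most $24000\,\nu\rho\varepsilon q/m$. This is at most $\eta$ when $C$ is large.

Second, we define an idealized run. Divide the calls into $M$ stages of $m^2$ calls each. Before call $s\in\{0,\dots,m^2-1\}$ of stage $a$, declare the following vectors *known*: all vectors of earlier stages, and $e_{a,1},\dots,e_{a,h}$, where $h=2m+s$. The idealized oracle answers from the formula for $Q$, with every unknown vector except $e_{a,h+1}$ replaced by zero.

In this run, each query and each announced point is a function of the known vectors and the algorithm's random seed. Given these, each unknown vector is uniform on the unit sphere of the orthogonal complement of the known vectors. Write $y$ for the point divided by $100\rho$, and $y^\perp$ for its projection onto that complement. There are at most $2Mm^2$ points and $M(n+1)$ vectors, hence at most $12m^6$ pairs. By (11), with probability at least $1/2$,
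$$|\langle e,y\rangle|\le\nu\|y^\perp\|\quad\text{for every such point and every vector } e \text{ unknown at that time.}\tag{12}$$

Third, we show that on (12) the real and idealized runs coincide. Consider a query $y$ in stage $a$. For $a'\ge a$, the vector $e_{a',0}$ is unknown, so $\omega_{a'}=0$ near $y$. Hence $\pi_{a'}=0$ near $y$ for $a'>a$. Also, $o(y)$ lies in the span of the known vectors, so $\|y^\perp\|\le N(y)$.

If $N(y)>3$, all weights vanish near $y$. If $N(y)\le3$, every unknown coordinate has modulus at most $3\nu<b$. Since $q$ divides $m$, the index $j=1+\lfloor s/m\rfloor$ satisfies $\tau_a\in[j,j+1]$ and $(j+1)m\le h<(j+2)m$. Lemma 2(5) therefore applies. In both cases the real and idealized functions agree near $y$, and the runs coincide by induction.

Finally, $e_{M,0}$ remains unknown throughout the $T$ rounds. On (12), every announced point thus has $\omega_M=0$. Lemma 4 gives $T(\varepsilon)>T\ge Mk^2/(Cq)$.

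**Part (c).** Use the construction with a single stage, $J=1$, $m=q$, $n=5q$ and $\tau_1=1$. Its gap is at most $B$. Set
$$\nu=\frac{\eta}{720000\,q^{3/2}\rho\varepsilon},\qquad T=\Big\lfloor\frac{e^{d\nu^2/8}}{48q^2}\Big\rfloor.$$
Since $A\le120q\nu$ and $\eta\le\rho\varepsilon$, condition (6) holds. If $d<20q$, then $T=0$ and the claim is trivial, so assume $d\ge20q$.

Draw $e_{1,0}$ once, uniformly from the unit sphere in the first $\lfloor d/2\rfloor$ coordinates. In every round, draw an independent uniform orthonormal family $e_{1,1},\dots,e_{1,n}$ in the remaining coordinates. Only the argument $z^1$ changes between rounds. By Lemma 2(1), the drift is at most $2A\cdot3000\rho\varepsilon\sqrt q\le\eta$.

Before call $s\in\{0,\dots,q-1\}$ of a round, declare known the families of all earlier rounds and the first $2q+s$ vectors of the current family. The vector $e_{1,0}$ is never known. Define the idealized run as in part (b).

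Each of the at most $5q+1$ relevant unknown vectors is conditionally uniform on the unit sphere of a subspace of dimension at least $d/4$. By (11), all of them satisfy $|\langle e,y\rangle|\le\nu\|y\|$ at every query and announcement in the first $T$ rounds, except with probability at most
$$24q^2Te^{-d\nu^2/8}\le1/2.$$
On this event, $\omega_1=0$ near each such point, and $N(y)=\|y\|$. Either $N(y)>3$ and the weight vanishes nearby, or all unknown coordinates are smaller than $b$ and Lemma 2(5) applies. So the two runs coincide, and Lemma 4 gives
$$T(\varepsilon)\ge T+1\ge\frac{e^{d\nu^2/8}}{48q^2}.$$
This is the claimed bound for $C\ge8\cdot720000^2$. ∎
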